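\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\id}{\mathrm{id}}

\title{\LARGE\bf Near-Optimal Mode Counts for\\ Lipschitz Control Authority Degradation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well $N$ affine modes can approximate a Lipschitz control authority degradation map. Errors are uniform over the inputs and worst-case over $1$-Lipschitz maps $[0,1]^m\to\R^m$, with $m\ge2$ fixed. If the modes act on star-shaped sets, as in the model of El-Kebir, Berlin, Bentsman, and Ornik, the optimal error has order $N^{-1/m}$. We show that unrestricted sets improve this to $O(N^{-1/m}(\log N)^{-1/2})$, using only polylogarithmically many distinct gain matrices. Our main result is a lower bound that holds for every switching rule: the exponent of the logarithm cannot exceed $1/2+1/m$, and it cannot exceed $1/2$ if the number of distinct gains is $\exp((\log N)^{o(1)})$. In particular, $1/2$ is the best exponent valid in all dimensions $m\ge 2$. The same rates govern banks of static affine compensators that undo a degradation close to the identity.
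\end{abstract}

\section{Introduction}

A degraded actuator delivers an input $P(u)$ when it is asked for $u$. El-Kebir \emph{et al.} \cite{EBBO} call $P$ a \emph{control authority degradation map} (CDM), and model it by $N$ affine modes acting on disjoint star-shaped sets. For Lipschitz $P$, their Theorem~2 gives an error bound in terms of the observed samples, and their Corollary~1 states that it vanishes as the numbers of samples and modes grow. No rate is given. We ask how small the error of such a model can be, allowing unlimited data and any method of assigning inputs to modes.

Minimizing the number of modes is a standard goal in hybrid system identification. Bemporad \emph{et al.} \cite{BGPV}, Ozay \emph{et al.} \cite{OSLC}, and Berger and Sankaranarayanan \cite{BS} give algorithms that fit a data set within a tolerance using few affine maps. Duguet \emph{et al.} \cite{DNL} bound the number of pieces from below by partitioning a finite sample into subsets that each admit an affine fit. These methods address a given instance, whereas we seek the rate over the Lipschitz class. Counting regions does not give this rate, since one mode can serve many regions: Zanotti \cite{Zan} constructs continuous scalar functions on $\R^m$ with $N$ affine components and $N^{m+1-o(1)}$ pieces. Counting parameters does not give it either, since the switching rule is free. For instance, $N$ constants approximate a \emph{scalar} Lipschitz function within $O(1/N)$ in every dimension.

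Geometrically, the task is to cover an $m$-dimensional graph in $\R^{2m}$ by thin neighborhoods of $m$-planes. The closest results we know concern tubes around lines. Carbery \emph{et al.} \cite{CSV} show that planar sets of finite length are covered by tubes of arbitrarily small total width. Demeter and Zhang \cite[Prop.~4.3]{DZ} show that a discretized planar Lipschitz graph has logarithmically many points in some tube. Shmerkin and Suomala \cite{SS} construct random sets that resist covering by tubes, but those sets are not Lipschitz graphs. We know of no earlier rates for the problem below beyond the elementary upper bound $N^{-1/m}$.

Let $\Err(N,K)$ be the best worst-case error, over $1$-Lipschitz maps $[0,1]^m\to\R^m$, of $N$ modes that share at most $K\le N$ gain matrices. For $m\ge3$ and large $N$, we prove
\[
\frac{c\,N^{-1/m}}{\sqrt{\log N}\,\big(\log(K\log N)\big)^{1/m}}\ \le\ \Err(N,K)\ \le\ \frac{C\,N^{-1/m}}{\sqrt{\log N}},
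\]
where the upper bound requires $K\ge C(\log N)^{m^2/2}$. For $m=2$, the lower bound loses a further factor $(\log\log N)^{1/2}$. Star-shaped sets give order exactly $N^{-1/m}$. Thus \emph{the model of \cite{EBBO} can be improved by an unbounded factor, but only by a power of $\log N$}. We determine that power exactly for banks with few gains, and to within $1/m$ in general.

The upper bound combines Dorronsoro's estimate \cite{Dor} with a recursion over scales. The lower bound uses a random sum of tent functions at all scales. Deterministic sums of this type are familiar obstructions to affine approximation on balls \cite{LN}. We analyze the random sum by the local nondeterminism method of Berman \cite{Ber} and Pitt \cite{Pitt}; see \cite{HLX} for the role of logarithmic corrections in critical dimension. The two additional steps needed here are a conditional variance bound that grows with the number of empty scales around a point, and an occupation estimate that holds for all gain matrices at once.

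\section{Preliminaries}

\subsection{Notation}

Throughout, $m\ge2$ and $U=[0,1]^m$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $|A|$ for the largest absolute entry of a matrix. Distances and Lipschitz constants refer to $\|\cdot\|$; the Euclidean convention of \cite{EBBO} changes only the constants in the rates. The symbols $c,C$ denote positive constants that depend only on $m$ and may change from line to line. ``Large'' means larger than such a constant. We write $\#T$ for cardinality and $\vol$ for Lebesgue measure. A \emph{level-$j$ cell} is a dyadic subcube of $U$ of side $2^{-j}$. A set is \emph{star-shaped} if it has a center whose segments to all of its points lie in the set. We do not require it to be closed.

We use three classical results.

\emph{Extension} \cite{McS}. An $L$-Lipschitz map from a subset of $\R^m$ to $\R^m$ extends, coordinate by coordinate, to an $L$-Lipschitz map on $\R^m$.

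\emph{Pointwise Sobolev inequality} \cite{Haj}. If $X\in W^{1,2}(\R^m;\R^m)$, there is $b\ge0$ with $\|b\|_{L^2}\le C\|\nabla X\|_{L^2}$ such that, for $u,v$ outside a null set,
\begin{equation}\label{eq:haj}
\|X(u)-X(v)\|\le\|u-v\|\,(b(u)+b(v)).
\end{equation}

\emph{Bounded differences} \cite{McD}. Suppose $F$ is a function of $M$ independent random variables, and changing any one of them changes $F$ by at most $d$. Then $\mathbb P(F>\EE F+\tau)\le\exp(-2\tau^2/(Md^2))$.

\subsection{Problem Formulation}

The degraded system is $\dot x=f(x)+g(x)P(u)$, with $u\in U$. The CDM $P$ belongs to the class $\mathcal P$ of $1$-Lipschitz maps $U\to\R^m$. Other Lipschitz constants follow by scaling. When $f$ and $g$ are known and $g(x)$ is injective, a measurement of $(x,\dot x,u)$ reveals $P(u)$ \cite{EBBO}. Our lower bounds hold even when all of $P$ is known.

An \emph{$N$-mode model} $\tilde P$ consists of at most $N$ affine maps $Q_i(u)=A_iu+p_i$ and disjoint \emph{affected sets} $U_i\subseteq U$. It equals $Q_i$ on $U_i$ and the identity elsewhere. We call $A_i$ the \emph{gain} of $Q_i$. Define
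\[
\Err_\star(N)=\sup_{P\in\mathcal P}\ \inf_{\tilde P}\ \sup_{u\in U}\|P(u)-\tilde P(u)\|,
\]
where the infimum is over $N$-mode models with star-shaped affected sets. If the sets are unrestricted, every input may use its best mode.

\begin{definition}[Banks of Modes]
An \emph{$(N,K)$-bank} is a family $\{Q_i\}$ of at most $N$ affine maps with at most $K$ distinct gains. Its \emph{error at $u$} is $\min_i\|P(u)-Q_i(u)\|$. We set
\[
\Err(N,K)=\sup_{P\in\mathcal P}\ \inf_{(N,K)\text{-banks}}\ \sup_{u\in U}\ \min_i\|P(u)-Q_i(u)\|.
\]
\end{definition}

The gains may depend on $P$ and may be arbitrarily large, and $K=N$ imposes no restriction. Counting the identity as a mode, every $N$-mode model has error at least that of an $(N+1,N+1)$-bank.

\begin{problem}[Mode Complexity of Lipschitz CDMs]
Determine how $\Err_\star(N)$ and $\Err(N,K)$ decay as $N\to\infty$.
\end{problem}

\section{Approximability of Control Authority Degradation Maps}

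We begin with the elementary star-shaped case, which serves as the baseline.

\begin{proposition}\label{prop:star}
For every $N\ge1$, $\ \frac1{36}N^{-1/m}\le\Err_\star(N)\le N^{-1/m}$.
\end{proposition}

\begin{proof}
For the upper bound, partition $U$ into $\lfloor N^{1/m}\rfloor^m$ equal cubes, and use on each the value of $P$ at its center.

For the lower bound, let $r=(3N)^{-1/m}/6$ and $P(u)_\nu=\operatorname{dist}(u_\nu,2r\Z)$ for $\nu=1,\dots,m$. Suppose a model has error less than $r/2$. A segment of length at least $3r$ contains three equally spaced points at which some coordinate takes consecutive multiples of $r$. The same coordinate of $P$ has second difference $\pm2r$ at these points, while an affine map has second difference zero. So no $U_i$ contains such a segment, and each $U_i$ lies in a cube of side $6r$. These cubes have total volume at most $1/3$. Hence the model is the identity at some $u$ with $u_1\ge1/2$. Its error there is at least $1/2-r\ge r/2$, a contradiction. Finally, $r/2\ge N^{-1/m}/36$.
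\end{proof}

To beat this rate, we look for a scale at which $P$ is nearly affine. The next lemma is a case of Dorronsoro's theorem \cite{Dor}; we include the usual short proof.

\begin{lemma}\label{lm:dor}
Let $P\in\mathcal P$. For each cell $D$, let $L_D$ be the orthogonal projection of $P$ onto the affine maps in $L^2(D)$. Then
\[
\sum_{j\ge0}4^j\sum_{D\text{ of level }j}\ \int_D\|P-L_D\|^2\le C.
\]
\end{lemma}

\begin{proof}
Subtract $P(0)$, extend $P$, and multiply by a cutoff equal to one on $U$. Then $\|\nabla P\|_{L^2(\R^m)}\le C$. Let $P^{(j)}$ be the part of $P$ with frequencies $|\omega|_2\le2^j$. On a level-$j$ cell $D$, two applications of Poincar\'e's inequality give an affine map within $C4^{-j}\|\nabla^2P^{(j)}\|_{L^2(D)}$ of $P^{(j)}$ in $L^2(D)$. By Plancherel's theorem, the $j$th term is therefore at most
\[
C\int\min\{4^j,\,4^{-j}|\omega|_2^4\}\,|\hat P(\omega)|_2^2\,d\omega .
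\]
The sum of the minima over $j$ is at most $C|\omega|_2^2$.
\end{proof}

Let $\mathcal G_n$ be the set of $m\times m$ matrices with entries in $n^{-1/2}\Z\cap[-2,2]$. It has at most $Cn^{m^2/2}$ elements.

\begin{lemma}\label{lm:half}
Let $P\in\mathcal P$ and let $1\le s\le n$ be integers. There are $j\le s/2$ and affine maps $Q_D$ with gains in $\mathcal G_n$, one for each level-$j$ cell $D$, with the following property. On at least half of the level-$s$ cells,
\[
\|P-Q_D\|\le w:=C2^{-j}s^{-1/2}
\]
holds throughout the cell, where $D$ is the level-$j$ cell containing it. Moreover, $w\ge2^{-s}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:dor}, some $j\le s/2$ satisfies $\sum_D\int_D\|P-L_D\|^2\le C4^{-j}/s$. By Chebyshev's inequality, $\|P-L_D\|\le C2^{-j}s^{-1/2}$ on a set of volume at least $1/2$. This set meets the interiors of at least half of the level-$s$ cells.

Let $D$ have center $o$ and side $h$. The $(\nu,l)$ entry of the gain of $L_D$ is the mean over $D$ of $(P(u)_\nu-P(o)_\nu)(u_l-o_l)$, divided by $h^2/12$. Its modulus is thus at most $(h/2)(h/4)/(h^2/12)=3/2$. Obtain $Q_D$ by rounding this gain to $\mathcal G_n$ and keeping the value at $o$. Then $\|Q_D-L_D\|\le m2^{-j}s^{-1/2}$ on $D$. On a level-$s$ cell, $P-Q_D$ varies by at most $C2^{-s}$. Both claims follow, because $2^{-s}\le2^{-j}2^{-s/2}\le2^{-j}s^{-1/2}$.
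\end{proof}

Lemma~\ref{lm:half} handles only half of the inputs. We recover the rest at finer scales, at the cost of a constant factor.

\begin{theorem}[Improvement by Unrestricted Affected Sets]\label{thm:upper}
For every $n\ge1$ and $P\in\mathcal P$, some bank of at most $C2^{mn}n^{-m/2}$ modes with gains in $\mathcal G_n$ has error at most $2^{-n}$ on $U$. Consequently, for large $N$ and $K\ge C(\log N)^{m^2/2}$,
\[
\Err(N,K)\le CN^{-1/m}(\log N)^{-1/2}.
\]
\end{theorem}

\begin{proof}
Fix $n$. For $0\le\ell\le n$, let $2^{m\ell}a(\ell)$ be the least number of modes with gains in $\mathcal G_n$ that suffices for error $2^{-\ell}$, for every $P\in\mathcal P$. Constant modes give $a(\ell)\le1$. We claim that
\begin{equation}\label{eq:rec}
a(\ell)\le Cs^{-m/2}+\tfrac12a(\ell-s),\qquad1\le s\le\ell.
\end{equation}
Apply Lemma~\ref{lm:half}. Since $w\ge2^{-\ell}$, the cube $[-w,w]^m$ is covered by at most $(2w2^\ell)^m$ balls of radius $2^{-\ell}$. Translate each $Q_D$ by the centers of these balls. This gives at most $2^{mj}(2w2^\ell)^m=Cs^{-m/2}2^{m\ell}$ modes, and they achieve error $2^{-\ell}$ on the cells supplied by the lemma.

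At most $2^{ms}/2$ cells remain. On such a cell $v+2^{-s}U$, the rescaled map $u\mapsto2^sP(v+2^{-s}u)$ belongs to $\mathcal P$. Rescaling preserves gains, so $2^{m(\ell-s)}a(\ell-s)$ modes suffice for this cell. This proves \eqref{eq:rec}.

Choose $\theta\in(0,1)$ with $(1-\theta)^{-m/2}=3/2$. For $\ell\ge1/\theta$, take $s=\lfloor\theta\ell\rfloor\ge\theta\ell/2$ in \eqref{eq:rec}. Then
\[
\ell^{m/2}a(\ell)\le C+\tfrac34(\ell-s)^{m/2}a(\ell-s).
\]
For $\ell<1/\theta$ the left side is at most $C$. Taking the maximum over $\ell$ gives $a(n)\le Cn^{-m/2}$.

For the last assertion, take the largest $n$ with $C2^{mn}n^{-m/2}\le N$. Then $n$ is comparable to $\log N$, and $2^{-n}\le CN^{-1/m}n^{-1/2}$.
\end{proof}

\begin{remark}
Finitely many samples suffice to attain this rate. A $1$-Lipschitz interpolant of $P$ on $2^{-n}\Z^m\cap U$ is within $2^{-n}$ of $P$, and the theorem can be applied to it. This uses $O(N(\log N)^{m/2})$ samples. Since the gains are bounded, assigning each level-$n$ cell the mode that is best at its center increases the error bound only by a constant factor.
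\end{remark}

We turn to the lower bound. We will build a random map whose gradient typically has size $\sqrt n$, and which stays within $\delta:=2^{-n}$ of any affine map only on a very small set. From here on $n$ is large, and
\[
S=\log n\quad\text{if }m=2,\qquad S=1\quad\text{if }m\ge3.
\]
Let $\psi(u)=\prod_{\nu}(1-|u_\nu|)_+$ and $Z_j=\{0,\dots,2^j\}^m$. Put $\varphi_{j,z}(u)=2^{-j}\psi(2^ju-z)$. Multilinear interpolation reproduces every affine function $L$:
\begin{equation}\label{eq:repr}
\sum_{z\in Z_j}L(2^{-j}z)\,\psi(2^ju-z)=L(u),\qquad u\in U.
\end{equation}
With independent standard Gaussian vectors $\xi_{j,z}\in\R^m$, define
\[
X(u)=\sum_{j=0}^n\sum_{z\in Z_j}\xi_{j,z}\,\varphi_{j,z}(u).
\]
The coordinates $X_1,\dots,X_m$ are independent and identically distributed.

For a finite nonempty $T\subset U$, let $\sigma(u|T)$ be the conditional standard deviation of $X_1(u)$ given $X_1$ on $T$. It is the Euclidean distance from the vector $(\varphi_{j,z}(u))_{j,z}$ to the span of the corresponding vectors for the points of $T$. Therefore,
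\begin{equation}\label{eq:dual}
\sigma(u|T)\ge\frac{|h(u)|}{|\alpha|_2}\qquad\text{whenever }h=\sum_{j,z}\alpha_{j,z}\varphi_{j,z}\text{ vanishes on }T\text{ and }\alpha\ne0.
\end{equation}
Write $\Delta_k=\{u\in U:2^{-k-1}<\operatorname{dist}(u,T)\le2^{-k}\}$. The next lemma shows that $X(u)$ is harder to predict when $T$ looks like a single point across many scales around $2^{-k}$.

\begin{lemma}\label{lm:var}
Let $0\le k\le n-2$ and $u\in\Delta_k$, and let $t\in T$ be nearest to $u$.
\begin{enumerate}
\item[(i)] $\sigma(u|T)\ge c2^{-k}$.
\item[(ii)] Let $J\ge1$ be an integer with $J-1\le k\le n-J-2$. If no $t'\in T$ satisfies
\begin{equation}\label{eq:gap}
2^{-k-J-2}<\|t'-t\|<2^{-k+J+1},
\end{equation}
then $\sigma(u|T)\ge c\sqrt J\,2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), choose $z$ with $\psi(2^{k+2}u-z)\ge2^{-m}$. The function $\varphi_{k+2,z}$ vanishes at all points at distance $2^{-k-1}$ or more from $u$, and hence on $T$. Apply \eqref{eq:dual}.

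For (ii), choose $\nu$ with $|u_\nu-t_\nu|=\|u-t\|$, and set
\[
h_i=\sum_{z\in Z_i,\ \|z-2^it\|\le2}(z_\nu-2^it_\nu)\,\varphi_{i,z}.
\]
This sum has at most $5^m$ coefficients, each of modulus at most $2$. For $y\in U$, identity \eqref{eq:repr} gives $h_i(y)=y_\nu-t_\nu$ if $\|y-t\|\le2^{-i}$. Also, $h_i(y)=0$ if $\|y-t\|\ge3\cdot2^{-i}$. Consider
\[
h=\sum_{i=k-J+1}^{k}h_i\ -\sum_{i=k+3}^{k+J+2}h_i .
\]
If $\|y-t\|\le2^{-k-J-2}$, the two sums cancel at $y$. If $\|y-t\|\ge2^{-k+J+1}$, every term vanishes at $y$. Thus $h=0$ on $T$. At $u$, the second sum vanishes and the first equals $J(u_\nu-t_\nu)$, so $|h(u)|\ge J2^{-k-1}$. The coefficient vector of $h$ has norm at most $C\sqrt J$, and \eqref{eq:dual} gives the claim.
\end{proof}

A finite set can violate the hypothesis of (ii) at only a limited number of locations and scales. This yields the following estimate, for which part (i) alone would give $n$ in place of $S$.

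\begin{lemma}\label{lm:int}
For every finite nonempty $T\subset U$,
\[
\int_U\min\Big\{1,\frac{\delta}{\sigma(u|T)}\Big\}^m du\le CS\,\delta^m\,\#T .
\]
\end{lemma}

\begin{proof}
The points within $2\delta$ of $T$ contribute at most $(4\delta)^m\#T$. The other points lie in $\Delta_0,\dots,\Delta_{n-2}$. Let $\omega$ be the measure with density $2^{mk}$ on each of these $\Delta_k$, so that $\omega(\Delta_k)\le2^m\#T$. Break ties between nearest points by a fixed ordering of $T$. Let $B_J$ be the set of those $u$ in these shells for which the hypotheses of Lemma~\ref{lm:var}(ii) fail. We claim that
\begin{equation}\label{eq:BJ}
\omega(B_J)\le CJ\,\#T.
\end{equation}

At most $2J$ shells have $k\notin[J-1,n-J-2]$, and they contribute at most $CJ\#T$. For the other shells, choose nested sets $T_i\subseteq T_{i+1}\subseteq T$, $i\in\Z$, with $T_i$ maximal among subsets whose pairwise distances exceed $2^{-i}$. For $i\le0$, this is a single point. Every point of $T$ is within $2^{-i}$ of $T_i$. Fix $k$, and write $T^+=T_{k+J+3}$ and $T^-=T_{k-J-3}$.

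Let $u\in B_J\cap\Delta_k$, with $t,t'$ as in \eqref{eq:gap}. Choose $y,y'\in T^+$ within $2^{-k-J-3}$ of $t,t'$, respectively. Then
\[
y\ne y',\qquad\|y-y'\|\le2^{-k+J+2},\qquad\|u-y\|\le2^{1-k}.
\]
Distinct points of $T^-$ are more than $2^{-k+J+3}$ apart. Hence, if $y\in T^-$, then $y'\in T^+\setminus T^-$, and $y$ is the only point of $T^-$ within $2^{-k+J+2}$ of $y'$. Otherwise $y\in T^+\setminus T^-$. There are thus at most $2\#(T^+\setminus T^-)$ possibilities for $y$, and
\[
\omega(B_J\cap\Delta_k)\le2\cdot4^m\,(\#T_{k+J+3}-\#T_{k-J-3}).
\]
Summed over $k$, these differences telescope to at most $(2J+6)\#T$. This proves \eqref{eq:BJ}.

Let $J(u)$ be the least $J\in\{1,2,4,\dots\}$ with $u\in B_J$. It is at most $2n$. Use Lemma~\ref{lm:var}(i) if $J(u)=1$, and Lemma~\ref{lm:var}(ii) with $J(u)/2$ otherwise. In both cases $\sigma(u|T)\ge c\sqrt{J(u)}\,2^{-k}$ on $\Delta_k$. The integral over the shells is therefore at most
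\[
C\delta^m\sum_{J=2^i\le2n}J^{-m/2}\omega(B_J)\le C\delta^m\,\#T\sum_{J=2^i\le2n}J^{1-m/2}\le CS\,\delta^m\,\#T.\qedhere
\]
\end{proof}

We now measure how much of $U$ the modes with a common gain $A$ can serve. Divide $\R^m$ into the \emph{bins} $\delta(z+[0,1)^m)$, $z\in\Z^m$. Let $\mu_{A,z}$ be the volume of the set of $u\in U$ for which $X(u)-Au$ lies in bin $z$. For a threshold $\lambda\ge1$, define the \emph{excess}
\[
F_A=\sum_{z\in\Z^m}(\mu_{A,z}-\lambda\delta^m)_+\ \in[0,1].
\]
Any $M$ bins together receive volume at most $M\lambda\delta^m+F_A$. Let $\Omega$ be the event that $X$ is $n^2$-Lipschitz on $U$.

\begin{lemma}\label{lm:mom}
For every matrix $A$ and every integer $q\ge1$,
\begin{equation}\label{eq:mom1}
\EE F_A\le(CqS/\lambda)^q.
\end{equation}
If $|A|\ge2n^2$, then also
\begin{equation}\label{eq:mom2}
\EE[F_A\mathbf 1_\Omega]\le(Cqn/|A|)^q.
\end{equation}
\end{lemma}

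\begin{proof}
We have $F_A\le(\lambda\delta^m)^{-q}\sum_z\mu_{A,z}^{q+1}$. The sum is the volume of the set of $(u_0,\dots,u_q)\in U^{q+1}$ for which all $X(u_i)-Au_i$ lie in one bin. Given $X$ on $T=\{u_0,\dots,u_{i-1}\}$, the bin is determined, and the coordinates of $X(u_i)$ are independent Gaussians with standard deviation $\sigma(u_i|T)$. So $X(u_i)-Au_i$ falls in the bin with conditional probability at most $\min\{1,\delta/\sigma(u_i|T)\}^m$. Integrating over $u_q,\dots,u_1$ in turn with Lemma~\ref{lm:int} gives
\[
\EE\sum_z\mu_{A,z}^{q+1}\le q!\,(CS\delta^m)^q,
\]
which proves \eqref{eq:mom1}.

For \eqref{eq:mom2}, let $|A_{\nu l}|=|A|$. Condition on the coordinate $X_\nu$, which we may assume is $n^2$-Lipschitz, and fix $u_0$. Let $W$ be the set of $u\in U$ for which the $\nu$th coordinate of $X(u)-Au$ is compatible with the bin of $u_0$. Along each line in the $l$th coordinate direction, this coordinate is monotone, with slope of modulus at least $|A|/2$. Hence $W$ meets any ball of radius $\rho$ in volume at most $(2\delta/|A|)(2\rho)^{m-1}$. Summing over the shells and the $2\delta$-neighborhood of $T$, and using Lemma~\ref{lm:var}(i), we obtain
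\[
\int_W\min\Big\{1,\frac\delta{\sigma(u|T)}\Big\}^{m-1}du\le\frac{Cn\,\delta^m\,\#T}{|A|}.
\]
The other $m-1$ coordinates are independent of $X_\nu$. Repeat the first argument with those coordinates and with $u_1,\dots,u_q\in W$. Since $\lambda\ge1$, this gives \eqref{eq:mom2}.
\end{proof}

A bank may choose its gains after seeing $X$, so we must control $F_A$ on the whole lattice $\Gamma=(\delta/m)\Z^{m\times m}$. Even for bounded gains, a direct union bound would require $\lambda$ of order $Sn$. We do better by treating coarse and fine levels separately.

\begin{proposition}\label{prop:unif}
There is $C_1=C_1(m)$ with the following property. Let $n$ be large, $1\le K\le2^{mn}$, and $\lambda=C_1S\log(Kn)$. Then, with probability at least $3/4$,
\[
F_A\le\frac1{4K}\qquad\text{for all }A\in\Gamma.
\]
\end{proposition}

\begin{proof}
Let $\tau=1/(12K)$. Each failure probability below tends to zero as $n\to\infty$, uniformly in $K$.

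\emph{Large gains.} There are at most $2^{Cn}$ scalar coefficients. Except with probability $2^{Cn}e^{-n^{3/2}/2}$, all have modulus at most $n^{3/4}$. Then $X$ is $Cn^{7/4}$-Lipschitz, and $\Omega$ holds. For $|A|>n^3$, estimate \eqref{eq:mom2} with $q=n$ gives $\EE[F_A\mathbf1_\Omega]\le|A|^{-n/4}$. Group these matrices by dyadic ranges of $|A|$ and apply Markov's inequality. The probability that $\Omega$ holds and $F_A>\tau$ for some such $A\in\Gamma$ is at most
\[
\tau^{-1}\sum_{i\ge0}(C2^{n+i}n^3)^{m^2}(2^in^3)^{-n/4}\le2^{Cn}n^{-3n/4}.
\]

It remains to treat $\Gamma_0=\{A\in\Gamma:|A|\le n^3\}$, which has at most $2^{Cn}$ elements. Let $C_2$ be a sufficiently large constant. Take $q=\lceil C_2\log(Kn)\rceil$ in \eqref{eq:mom1}, and take $C_1$ large in terms of $C_2$. Then
\begin{equation}\label{eq:small}
\EE F_A\le(Kn)^{-C_2}\qquad\text{for every matrix }A.
\end{equation}
Put $r=\lceil\log_2(Kn)\rceil$. If $r>n$, then $\#\Gamma_0\le(Kn)^C$, and \eqref{eq:small} with Markov's inequality finishes the proof. Assume $r\le n$. Let $G_A$ be the conditional expectation of $F_A$ given the coefficients of levels $j<r$.

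\emph{Fine levels.} Assign each $\xi_{j,z}$ with $j\ge r$ to one level-$r$ cell containing $2^{-j}z$. This forms $2^{mr}$ independent groups. Changing one group alters $X$ on a set of volume at most $3^m2^{-mr}$. At most that much volume moves between bins, so $F_A$ changes by at most the same amount. Since $2^{mr}\ge(Kn)^2$, the bounded differences inequality, applied conditionally, gives
\[
\mathbb P(F_A>G_A+\tau)\le\exp(-2\cdot9^{-m}\tau^22^{mr})\le e^{-cn^2}.
\]
Thus $F_A\le G_A+\tau$ on all of $\Gamma_0$, except with probability $2^{Cn}e^{-cn^2}$.

\emph{Coarse levels.} Let $|A-A'|\le\rho:=(Kn)^{-m-2}$. By \eqref{eq:repr},
\[
(A-A')u=\sum_{z\in Z_r}\big((A-A')z\big)\,\varphi_{r,z}(u),\qquad u\in U.
\]
So $F_A(\xi)=F_{A'}(\xi-\alpha)$, where the deterministic shift $\alpha$ affects only level $r$. For large $n$, it satisfies $|\alpha|_2\le C\rho\,2^{r(1+m/2)}\le\tau$. A standard Gaussian law and its shift by $\alpha$ are within $|\alpha|_2$ in total variation. Since $0\le F_{A'}\le1$, it follows that $|G_A-G_{A'}|\le\tau$ for all values of the coarse coefficients.

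The set $\{|A|\le n^3\}$ has a $\rho$-net of size at most $(Kn)^C$, with $C$ independent of $C_2$. By \eqref{eq:small} and Markov's inequality, $G_{A'}\le\tau$ throughout this net, except with probability $12K(Kn)^{C-C_2}$. Together, the three bounds give $F_A\le3\tau=1/(4K)$ on $\Gamma_0$.
\end{proof}

We can now prove the main result. Let $\kappa_N=\log\log N$ if $m=2$, and $\kappa_N=1$ if $m\ge3$.

\begin{theorem}[Lower Bound for Arbitrary Switching]\label{thm:lower}
For large $N$ and every $1\le K\le N$, there is $P\in\mathcal P$ such that every $(N,K)$-bank has error at least
\begin{equation}\label{eq:lower}
c\,N^{-1/m}(\log N)^{-1/2}\big(\kappa_N\log(K\log N)\big)^{-1/m}
\end{equation}
on a subset of $U$ of volume at least $1/8$. In particular, $\Err(N,K)$ is at least \eqref{eq:lower}.
\end{theorem}

\begin{proof}
Let $n$ be the least integer with $2^{mn}\ge C_3N\kappa_N\log(K\log N)$, and take $\lambda$ from Proposition~\ref{prop:unif}. If $N$ is large in terms of $C_3$, then $N\le2^{mn}\le N^2$. Hence $n$ is comparable to $\log N$, and $\lambda\le C\kappa_N\log(K\log N)$ with $C$ independent of $C_3$. Fix $C_3$ so large that
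\begin{equation}\label{eq:budget}
5^mN\lambda\delta^m\le1/8.
\end{equation}

By independence of the coefficients,
\[
\EE\|\nabla X\|_{L^2(\R^m)}^2=m\sum_{j=0}^n\sum_{z\in Z_j}\|\nabla\varphi_{j,z}\|_{L^2}^2\le Cn.
\]
By Markov's inequality, some realization satisfies both $\|\nabla X\|_{L^2}^2\le Cn$ and the conclusion of Proposition~\ref{prop:unif}. Fix it. The function $b$ in \eqref{eq:haj} is at most $C\sqrt n$ on at least half of $U$. So $X$ is $\Lambda$-Lipschitz, with $\Lambda=C\sqrt n$, on a set $V\subseteq U$ of volume at least $1/2$. Let $P\in\mathcal P$ extend $X/\Lambda$ from $V$.

Take any $(N,K)$-bank, and let $V'$ be the part of $V$ where its error is at most $\delta/\Lambda$. Multiply the modes by $\Lambda$ and round each distinct gain to $\Gamma$. Rounding changes a mode by at most $\delta$ on $U$. We obtain at most $N$ maps $A_iu+p_i$, with at most $K$ distinct gains, such that every $u\in V'$ satisfies
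\[
\|X(u)-A_iu-p_i\|\le2\delta\qquad\text{for some }i.
\]
A ball of radius $2\delta$ meets at most $5^m$ bins. Grouping the modes by gain and using \eqref{eq:budget}, we get
\[
\vol(V')\le5^mN\lambda\delta^m+K\cdot\frac1{4K}\le\frac38 .
\]
Thus the error exceeds $\delta/\Lambda$ on a set of volume at least $1/8$. By the choice of $n$, the number $\delta/\Lambda$ is at least \eqref{eq:lower}.
\end{proof}

\begin{remark}
Because the error occurs on a set of fixed volume, the lower bound also holds for root-mean-square error. It therefore limits least-squares switching regression as well as bounded-error identification.
\end{remark}

\begin{corollary}\label{cor:exp}
The following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] For every $m\ge2$, with no restriction on the gains,
\[
c\,\kappa_N^{-1/m}(\log N)^{-1/2-1/m}\le\frac{\Err(N,N)}{\Err_\star(N)}\le C(\log N)^{-1/2}.
\]
\item[(ii)] The largest $\theta$ such that $\Err(N,N)=O(N^{-1/m}(\log N)^{-\theta})$ holds for each fixed $m\ge2$ is $\theta=1/2$.
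\item[(iii)] For every $m\ge2$, if $C(\log N)^{m^2/2}\le K\le\exp((\log N)^{o(1)})$, then
\[
\Err(N,K)=N^{-1/m}(\log N)^{-1/2+o(1)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Proposition~\ref{prop:star} with Theorems~\ref{thm:upper} and~\ref{thm:lower} for $K=N$. It shows that $\theta=1/2$ is admissible in (ii), and that any $\theta>1/2$ fails once $1/m<\theta-1/2$. Part (iii) follows from the two theorems, since $\kappa_N\log(K\log N)=(\log N)^{o(1)}$ in that range.
\end{proof}

\section{Application}

The aim of identifying a CDM in \cite{EBBO} is \emph{viabilization}: given a command $v$, apply an input $u$ with $P(u)$ close to $v$. We consider doing so with a bank of static affine compensators $R_i$, followed by the coordinatewise saturation $\pi:\R^m\to U$.

For $0<\eta\le1/2$, let $\mathcal H_\eta$ be the class of homeomorphisms $P$ of $U$ onto $U$ for which $P-\id$ is $\eta$-Lipschitz. These are mild faults: every command remains viable, and the degraded input set is star-shaped, as \cite{EBBO} assumes. The best worst-case mismatch is
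\[
\mathcal M_\eta(N,K)=\sup_{P\in\mathcal H_\eta}\ \inf_{(N,K)\text{-banks}}\ \sup_{v\in U}\ \min_i\|P(\pi(R_i(v)))-v\|.
\]

\begin{proposition}\label{prop:viab}
For all $1\le K\le N$ and $0<\eta\le1/2$,
\[
\frac\eta5\,\Err(3^mN,3^mK)\le\mathcal M_\eta(N,K)\le3\eta\,\Err(N,K).
\]
\end{proposition}

\begin{proof}
Let $P\in\mathcal H_\eta$. Then $P^{-1}$ is $2$-Lipschitz, so $P^{-1}-\id=-(P-\id)\circ P^{-1}$ is $2\eta$-Lipschitz. Approximate this map by an $(N,K)$-bank and add the identity to each mode. The result approximates $P^{-1}$ within any tolerance greater than $2\eta\,\Err(N,K)$. Saturation does not increase this error, and $P$ is $3/2$-Lipschitz. This proves the upper bound.

For the lower bound, let $P_0\in\mathcal P$. After subtracting a constant, $P_0$ vanishes at the center $o$ of $U$, so $\|P_0\|\le1/2$. Set $Y(v)=\frac12P_0(2v-o)$ on $[1/4,3/4]^m$, and $Y=0$ outside $(0,1)^m$. This map is $1$-Lipschitz; extend it to $\R^m$. By the contraction principle, $H=\id+\eta Y/2$ is a homeomorphism of $\R^m$. It fixes every point outside $(0,1)^m$, so it maps $U$ onto $U$. Let $P=H^{-1}|_U$. Then $P-\id=-(\eta/2)Y\circ P$ has Lipschitz constant at most $2\eta/3$, so $P\in\mathcal H_\eta$.

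Suppose a bank has mismatch at most $\varepsilon$ for this $P$. Since $H$ is $5/4$-Lipschitz,
\[
\min_i\|\pi(R_i(v))-H(v)\|\le5\varepsilon/4\qquad\text{for all }v\in U.
\]
Each coordinate of $\pi(R_i(v))$ is $0$, $1$, or that of $R_i(v)$. Hence a $(3^mN,3^mK)$-bank approximates $H$ within $5\varepsilon/4$. Finally, $P_0(u)=(4/\eta)(H(v)-v)$ for $v=(u+o)/2$. So a bank of the same size approximates $P_0$ within $5\varepsilon/\eta$. Take the supremum over $P_0$.
\end{proof}

For example, consider an actuator with three inputs and a fault in $\mathcal H_\eta$. For large $N$, a bank of $N$ compensators sharing $O((\log N)^{9/2})$ gains achieves mismatch $O(\eta N^{-1/3}(\log N)^{-1/2})$. In the worst case, no bank with polylogarithmically many gains improves on this by more than a factor $O((\log\log N)^{1/3})$. No bank of $N$ affine compensators at all improves on it by more than a factor $O((\log N)^{1/3})$.

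\section{Conclusion}

For Lipschitz CDMs on a cube with $m\ge2$ inputs, dropping the requirement of star-shaped affected sets reduces the worst-case error of $N$ affine modes by a factor of order at least $\sqrt{\log N}$. The exponent $1/2$ is optimal for banks with $\exp((\log N)^{o(1)})$ gains, and it is the best exponent common to all these dimensions.

For fixed $m$ and unrestricted gains, the exponent remains undetermined within $[1/2,\,1/2+1/m]$. Our hard instance depends on $N$ and $K$, and the single-input case is not treated. We have also counted only modes and gains. The switching rule in Theorem~\ref{thm:upper} can be intricate, and the trade-off between its complexity and the number of modes is left open.

\end{document}
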